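# Reinforcement Learning for Reachability: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

*Reinforcement learning* (RL) for *reachability specifications* admits no PAC guarantee unless something is known about the environment. Palasamudram, Svoboda, Bansal and Chatterjee recently showed that a staged algorithm nevertheless outputs, with probability one, only optimal policies from some stage on. We give a short, self-contained proof of this theorem, for the same algorithm and for all finite MDPs. The proof does not need value iteration to approach the true values. It needs only that the *last update is small*, which follows from a telescoping sum. The argument works whenever the number of simulations per stage tends to infinity, and it gives an explicit bound on the stage at which optimality emerges.

## 1 Introduction

In reinforcement learning for reachability, an agent samples an unknown Markov Decision Process (MDP) and seeks a policy that maximizes the probability of visiting a target set. Rare transitions rule out PAC guarantees for this problem (Alur et al., 2022; Yang et al., 2022), unless the learner has extra information such as a lower bound on the transition probabilities (Ashok et al., 2019).

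Guarantees in the limit need no such information. Palasamudram et al. (2026), henceforth PSBC, give an algorithm that works in stages. Each stage simulates the MDP, collapses end components, runs bounded value iteration (BVI), and outputs a greedy policy. Their main theorem says that, almost surely, all but finitely many of these policies are optimal.

Most of their proof goes into a PAC guarantee for a single stage, obtained by showing that the lower and upper bounds of BVI become close. For this they unroll the collapsed MDP to a finite horizon, bound the truncation error, and propagate the estimation error through the unrolling by induction. They then transfer the result back to the original MDP, with a separate error budget for end components. This raises a question: *Can the output policy be shown to be optimal without analyzing the convergence of value iteration?*

We show that it can (Section 3). The upper bounds of BVI decrease inside $[0,1]$, and no update is larger than the one before. After the $2^k|S|$ updates of stage $k$, the last update is therefore at most $2^{-k}$. Summing this one-step error along a run of the *true, uncollapsed* MDP compares the output policy directly with an optimal one. The unrolling, the induction, the lower bounds, the transfer step and the error budget for end components all disappear.

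We obtain Theorems 3.1–3.3 of PSBC without using any of their lemmas. Their theorems assert that suitable numbers $N_k$ of simulations exist, whereas ours hold for every schedule with $N_k\to\infty$. Section 4, which the main proof does not need, bounds the threshold stage in terms of intrinsic MDP parameters.

**Related work.** The algorithm is that of PSBC. It builds on Ashok et al. (2019) and on BVI with collapsed end components (Brázdil et al., 2014; Haddad and Monmege, 2018). We keep three ideas from the analysis of PSBC: the lower bound on the probability of exploring a pair, the gap between optimal and suboptimal policies, and summable failure probabilities.

Bounding suboptimality by a Bellman residual times an expected hitting time is classical for stochastic shortest paths; see Hansen (2011), who builds on bounds of Bertsekas. Akshay et al. (2026) use the same hitting-time bound as we do, and also transfer a one-step inequality from a learned model to the true one. The telescoping estimate is elementary, and we claim no priority for it. Our contribution is that these ingredients suffice for the theorem.

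Other results concern different learners. Le et al. (2024) learn in the limit through average and discounted rewards. Chang and Bansal (2026) prove eventual optimality of Q-learning by contraction and stochastic approximation, assuming that there are no non-terminal end components. A learner that solves its empirical MDP exactly can be analyzed through the perturbation theorems of Solan (2003) and Chatterjee (2012), as Křetínský et al. (2018) do for mean payoff. That route leaves the main work to those theorems and does not account for truncated value iteration. We use no perturbation theorem, contraction or stochastic approximation.

## 2 Preliminaries

**Markov Decision Process (MDP).** An MDP $\mathcal M=(S,A,s_0,P)$ has finite sets of states and actions, an initial state $s_0$, and transition probabilities $P(s,a,t)$. The nonempty set of actions available at $s$ is $Av(s)$, and $p_{\min}$ is the least positive transition probability. A *policy* chooses actions based on the history, possibly at random. We write $\Sigma$ for the finite set of memoryless deterministic policies.

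**Reachability.** Fix a target set $G\subseteq S$. Let $J(\pi)$ be the probability that $\pi$ visits $G$ from $s_0$, and let $J^*=\sup_\pi J(\pi)$. The set $\Pi^\varepsilon_{\mathsf{opt}}$ consists of the policies with $J(\pi)\ge J^*-\varepsilon$, and $\Pi_{\mathsf{opt}}=\Pi^0_{\mathsf{opt}}$.

We may assume that $s_0\notin G$ and that targets are absorbing. We ignore states unreachable from $s_0$, although $|S|$ still counts them. A *pair* is a tuple $(s,a)$ with $s$ a reachable non-target state and $a\in Av(s)$.

**End Components.** An *end component* (EC) is a nonempty set of pairs whose transitions stay within its states and connect them strongly. The union of two ECs that share a state is an EC. Hence every EC lies in a unique *maximal* EC (MEC), and distinct MECs share no state.

**Reinforcement Learning.** The learner knows $S$, $A$, $s_0$ and $G$. It can simulate runs from $s_0$ but does not know $P$. It outputs policies $\pi_1,\pi_2,\dots$

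**Definition 2.1** (Asymptotic Guarantees). A learner *converges asymptotically* if $J(\pi_k)\to J^*$ almost surely.

**Standard Facts.** We use three textbook results.

- **(F1)** Some policy in $\Sigma$ is optimal (Baier and Katoen, 2008, Section 10.6).
- **(F2)** If each of $n$ trials succeeds with probability at least $q$ given the earlier ones, then fewer than $qn/2$ succeed with probability at most $e^{-qn/8}$. This is the Chernoff bound, since the count dominates a binomial variable.
- **(F3)** Let $f_j$ be the mean of the first $j$ terms of an i.i.d. Bernoulli($p$) sequence. For $m,x>0$,
$$\Pr[\,|f_j-p|\ge x\text{ for some }j\ge m\,]\le 2e^{-2mx^2}.$$

Fact (F3) is the maximal form of Hoeffding's inequality (Hoeffding, 1963). By Hoeffding's lemma, the two processes $\exp(\pm4xj(f_j-p)-2x^2j)$ are nonnegative supermartingales starting at $1$. On the stated event one of them reaches $e^{2mx^2}$, and each does so with probability at most $e^{-2mx^2}$.

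## 3 Asymptotic Convergence

This section recalls the algorithm of PSBC and gives the complete proof of its guarantees.

### 3.1 Overview and Intuition

Stage $k$ has parameters $p_k=\delta_k=\varepsilon_k=2^{-k}$ and runs $N_k\ge1$ simulations. Put $n_k=N_1+\dots+N_k$. The argument has three parts.

1. **Theorem 3.1 (PAC Guarantee).** Let $u$ be the upper bound computed by BVI. Up to a small error, no action increases $u$ in expectation, and the actions of $\pi_k$ do not decrease it. So no policy achieves much more than $u(s_0)$, and $\pi_k$ achieves nearly $u(s_0)$.
2. **Theorem 3.2 (Exact Optimality).** The error tends to zero and $\Sigma$ is finite, so late stages are exactly optimal with high probability.
3. **Theorem 3.3 (Asymptotic Convergence).** The failure probabilities are summable.

### 3.2 Core Algorithmic Concepts

PSBC leave a few implementation choices open. We fix them here and treat the alternatives in Appendix B.

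**Simulation.** A simulation starts at $s_0$. At each step it plays a uniformly random available action with a fixed probability $\mu\in(0,1]$, and otherwise a best action from the previous stage. It stops on reaching $G$. It also stops on *revisiting* a state, if that state lies in an observed EC of visited states whose pairs have all been sampled more often than a threshold that is bounded within the stage.

Every simulation ends almost surely. Indeed, on almost every infinite simulation, each transition out of a state visited infinitely often is taken infinitely often. Those states then form an observed EC with unbounded counts, which triggers the stopping rule.

**Transition Probability Estimation.** The counters $\#(s,a)$ and $\#(s,a,t)$ accumulate over all stages, and the observed transitions form the *partial model*. The estimates are
$$\hat P(s,a,t)=\max\Big\{0,\frac{\#(s,a,t)}{\#(s,a)}-c\Big\},\qquad c=\sqrt{\frac{\ln(2/\delta_P)}{2\,\#(s,a)}},\qquad \delta_P=\frac{\delta_kp_k}{3|SA|},$$
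where $|SA|\le|S||A|$ is the number of pairs seen. For an unsampled pair we set $\hat P=0$. Thus $\hat P\ge0$ and $\sum_t\hat P(s,a,t)\le1$.

**Bounded Value Iteration (BVI).** We write the collapsed iteration directly on the original states. A *block* is the state set of a MEC of the partial model, or a single state in no MEC. A pair is *staying* if it belongs to a MEC. Any other pair is an *exit* of the block containing its state. For a vector $u$ with entries in $[0,1]$, define
$$Q_u(s,a)=1-\sum_t\hat P(s,a,t)\,(1-u(t)),$$
$$(Fu)(s)=\begin{cases}1&\text{if }s\in G,\\ \max\{Q_u(e): e\text{ is an exit of the block of }s\}&\text{otherwise,}\end{cases}$$
with $\max\emptyset=0$. The upper bounds of BVI are $U_0\equiv1$ and $U_{i+1}=FU_i$. The algorithm also computes lower bounds, but they affect neither the simulations nor the output.

**Policy extraction.** A *best exit* of a block is one that attains the maximum in the last update. A state that has a best exit plays one. The other states of its block play staying actions, chosen so that each has a path under the policy to a state that plays a best exit. This is possible because MECs are strongly connected. In blocks without exits the choice is arbitrary.

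### 3.3 Main Algorithm

> **Algorithm 1** (PSBC). For $k=1,2,\dots$:
> 1. Run $N_k$ simulations and update the counters.
> 2. Compute $\hat P$ and the blocks of the partial model.
> 3. Starting from $U_0\equiv1$, perform $T=2^k|S|$ updates.
> 4. Extract and output $\pi_k\in\Sigma$.

The analysis uses the quantities
$$H=\frac{|S|}{p_{\min}^{|S|}},\qquad q=\Big(\frac{\mu\,p_{\min}}{|A|}\Big)^{|S|},\qquad \lambda_k=\ln\big(6|S|^2|A|\,4^k\big),\qquad x_k=\sqrt{\frac{\lambda_k}{q\,n_k}}.$$
Here $H$ bounds a hitting time, $q$ bounds an exploration probability, and $x_k$ is the scale of the estimation error.

**Theorem 3.1** (PAC Guarantee). *For every $k\ge1$,*
$$\Pr\big[\pi_k\in\Pi_{\mathsf{opt}}^{\beta_k}\big]\ge1-\delta_k,\qquad\text{where }\ \beta_k=H\big(2^{-k}+6|S|x_k\big).$$

*Proof.* Let $u=U_{T-1}$ be the input of the last update. Since $T\ge2$, the vector $u$ is an image under $F$. So it is constant on blocks, equals $1$ on $G$, and equals $0$ on non-target blocks without exits. Let $\eta$ be the maximum of $|\hat P(s,a,t)-P(s,a,t)|$ over all pairs $(s,a)$ and states $t$.

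**Step 1: the last update is small.** The rows of $\hat P$ are nonnegative with sum at most $1$. Hence $F$ keeps entries in $[0,1]$, is monotone, and does not increase distances in the maximum norm. As $U_1\le U_0$, the iterates decrease, and $d_i=\|U_i-U_{i+1}\|_\infty$ is non-increasing in $i$. Therefore
$$T\,d_{T-1}\le\sum_{i<T}d_i\le\sum_s\sum_{i<T}\big(U_i(s)-U_{i+1}(s)\big)\le|S|.$$
Since $T=2^k|S|$, this gives
$$u-2^{-k}\le Fu\le u.\tag{1}$$

**Step 2: a small update gives a good policy.** We claim that, whatever the samples are,
$$J^*-J(\pi_k)\le H\big(2^{-k}+2|S|\eta\big).\tag{2}$$
If $\eta\ge p_{\min}$, the right side exceeds $1$ and there is nothing to prove. Otherwise every true transition has a positive estimate and so has been observed. The partial model then has the same graph, and the same MECs, as $\mathcal M$.

Consider the true expected change of $u$ in one step,
$$\Delta(s,a)=\sum_tP(s,a,t)\,u(t)-u(s).$$
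For a staying pair, $\Delta(s,a)=0$, because $u$ is constant on blocks. For an exit, $\Delta(s,a)$ is within $|S|\eta$ of $Q_u(s,a)-u(s)$, and $Q_u(s,a)\le(Fu)(s)$ with equality for a best exit. The policy $\pi_k$ plays only staying pairs and best exits. So (1) gives, for every pair $(s,a)$,
$$\Delta(s,a)\le|S|\eta,\qquad \Delta(s,\pi_k(s))\ge-2^{-k}-|S|\eta.\tag{3}$$

For $\sigma\in\Sigma$, let $X_0=s_0,X_1,\dots$ be the Markov chain it induces in $\mathcal M$, and let $\tau$ be the first time the chain is in a recurrent class. Targets are absorbing, so $J(\sigma)=\Pr[X_\tau\in G]$. From any state, the chain enters a recurrent class within $|S|$ steps with probability at least $p_{\min}^{|S|}$, by following a shortest path. Hence $\mathbb E\tau\le H$. Summing the bounded increments of $u$ up to time $\tau$ gives
$$\mathbb E\,u(X_\tau)=u(s_0)+\mathbb E\sum_{i<\tau}\Delta(X_i,\sigma(X_i)).\tag{4}$$

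First take $\sigma$ optimal, using (F1). Since $u\ge0$ and $u=1$ on $G$, (3) and (4) yield
$$J^*\le\mathbb E\,u(X_\tau)\le u(s_0)+H|S|\eta.$$

Now take $\sigma=\pi_k$. A non-target recurrent class, together with the actions of $\pi_k$, is an EC. It therefore lies in one block and uses only staying pairs. That block has no exit, since otherwise $\pi_k$ would lead from the class, which is closed, to a state playing an exit. So $u=0$ on every non-target recurrent class, and (3) and (4) yield
$$J(\pi_k)=\mathbb E\,u(X_\tau)\ge u(s_0)-H\big(2^{-k}+|S|\eta\big).$$
Subtracting the last two displays proves (2).

**Step 3: the estimates are accurate.** By (2), it remains to show that $\Pr[\eta>3x_k]\le\delta_k$. As $\eta\le1$, we may assume $x_k<1/3$, that is, $qn_k>9\lambda_k$. Put $m=qn_k/2$, and fix a pair $(s,a)$ and a state $t$.

A shortest path from $s_0$ to $s$ avoids $G$ and repeats no state, so the stopping rule cannot interrupt it. Whatever happened earlier, a simulation follows this path and then plays $a$ with probability at least $q$. By (F2), we have $\#(s,a)\ge m$ except with probability at most $e^{-\lambda_k}$.

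We may draw the successors of $(s,a)$ in advance as an i.i.d. list, which the simulations read in order. Since $2mx_k^2=\lambda_k$, (F3) shows that, except with probability at most $2e^{-\lambda_k}$, the frequency of $t$ is within $x_k$ of $P(s,a,t)$ in every prefix of length at least $m$.

When both events hold, we also have $c\le\sqrt{\lambda_k/(2m)}=x_k$, so $|\hat P(s,a,t)-P(s,a,t)|\le2x_k$. A union bound over all $(s,a,t)$ gives a failure probability of at most $3|S|^2|A|e^{-\lambda_k}\le\delta_k$. ∎

The remaining two steps follow PSBC. Let $\varepsilon_{\mathsf{diff}}$ be the least value of $J^*-J(\sigma)$ over the non-optimal $\sigma\in\Sigma$, or $1$ if there are none. It is positive because $\Sigma$ is finite.

**Theorem 3.2** (Exact Optimality). *Suppose that $n_k/k\to\infty$, as holds whenever $N_k\to\infty$. Then there is an integer $K_{\mathsf{opt}}$ such that, for all $k\ge K_{\mathsf{opt}}$,*
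$$\Pr[\pi_k\in\Pi^{\varepsilon_k}_{\mathsf{opt}}]\ \ge\ \Pr[\pi_k\in\Pi_{\mathsf{opt}}]\ \ge\ 1-\delta_k.$$

*Proof.* Since $\lambda_k=O(k)$, we have $\beta_k\to0$. Choose $K_{\mathsf{opt}}$ so that $\beta_k<\varepsilon_{\mathsf{diff}}$ for all $k\ge K_{\mathsf{opt}}$. For these $k$, every $\beta_k$-optimal policy in $\Sigma$ is optimal, and Theorem 3.1 applies. ∎

This statement contains both Theorem 3.1 and Theorem 3.2 of PSBC. Their main theorem follows.

**Theorem 3.3** (Asymptotic Convergence). *Suppose that $n_k/k\to\infty$. With probability one, $\pi_k$ is optimal for all but finitely many $k$. In particular, Algorithm 1 converges asymptotically.*

*Proof.* For $k\ge K_{\mathsf{opt}}$, the probability that some $\pi_j$ with $j\ge k$ is not optimal is at most $\sum_{j\ge k}\delta_j=2^{1-k}$. This tends to $0$. ∎

## 4 Bounds on $\varepsilon_{\mathsf{diff}}$ and $K_{\mathsf{opt}}$

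PSBC also express the threshold through parameters of the MDP. This section recovers such a bound from Theorem 3.1.

**Transition complexity.** When $P$ is rational, let $D_{s,a}$ be the least common denominator of the probabilities $P(s,a,\cdot)$, and let $D=\max_{s,a}D_{s,a}$. Then $p_{\min}\ge1/D$. Write $v_\sigma(s)$ for the probability that $\sigma$ reaches $G$ from $s$.

**Theorem 4.1.** *Let $P$ be rational. For all $\sigma,\sigma'\in\Sigma$ and $s\in S$, either $v_\sigma(s)=v_{\sigma'}(s)$ or $|v_\sigma(s)-v_{\sigma'}(s)|\ge D^{-2|S|}$. In particular, $\varepsilon_{\mathsf{diff}}\ge D^{-2|S|}$.*

*Proof Sketch.* Like PSBC, who adapt Chatterjee et al. (2023), we apply Cramer's rule. Using only one equation per state gives denominators of at most $D^{|S|}$. The full proof is in Appendix A.1. ∎

This implies the bound $(2D)^{-2|A||S|}2^{-2|S|}$ of PSBC. Next, consider a schedule that uses only quantities known to the learner:
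$$N_k\ge36\,|S|^2\,4^k\lambda_k\,\big(2^k|A|/\mu\big)^{|S|}.\tag{5}$$

**Theorem 4.2.** *Under (5), Theorem 3.2 holds with $K_{\mathsf{opt}}=\lfloor\log_2(H/\varepsilon_{\mathsf{diff}})\rfloor+2$. For rational $P$, this is at most $3|S|\log_2D+\log_2|S|+2$.*

*Proof.* For $k\ge K_{\mathsf{opt}}$ we have $2^k>2H/\varepsilon_{\mathsf{diff}}\ge1/p_{\min}$. So (5) gives $6|S|x_k\le2^{-k}$, and $\beta_k\le2H\,2^{-k}<\varepsilon_{\mathsf{diff}}$. For the second claim, use $H\le|S|D^{|S|}$ and Theorem 4.1. ∎

For $|A|\ge2$, this is below the threshold $2|A||S|\log_2(2D)+2|S|$ that results from the gap bound of PSBC.

**Remark 4.3** (Dependence on $|S|$). The theorems of PSBC assert only that thresholds exist. Their proofs take the first stage with $2^{-k}\le p_{\min}$ for the PAC guarantee, and require also $2^{-k}\le\varepsilon_{\mathsf{diff}}$ for exact optimality. Our proof gives these same thresholds if BVI is run to its limit. With the $2^k|S|$ updates of Algorithm 1, they can be too early even when the estimates are exact. Appendix A.2 proves both statements.

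## 5 Concluding Remarks and Future Work

Eventual optimality of Algorithm 1 follows from a telescoping sum over the updates, a telescoping sum along a run, and standard concentration bounds. The proof permits slowly growing schedules, including the quadratic growth that PSBC use in their experiments. We have not analyzed the other heuristics of their implementation.

The constants $H$ and $1/q$ are exponential in $|S|$. The proof uses them only as bounds on hitting times and exploration probabilities, so better bounds for a class of MDPs would give earlier thresholds for that class.

## Appendix A Technical Details for Section 4

### A.1 Proof of Theorem 4.1

Fix $\sigma\in\Sigma$, and let $W$ be the set of non-target states with $v_\sigma>0$. Outside $W$, the values are $0$ or $1$. On $W$ they solve $(I-B)v=b$, where $B$ is the transition matrix of $\sigma$ restricted to $W$ and $b$ lists the one-step probabilities of entering $G$.

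Every state of $W$ has a path to $G$, so $B$ has spectral radius less than $1$. Since $B$ is nonnegative,
$$\det(I-B)=\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}(B^j)}{j}\Big)\in(0,1].$$
Multiplying the row of each state $s$ by $D_{s,\sigma(s)}$ gives an integer system whose determinant lies in $[1,D^{|S|}]$. By Cramer's rule, each $v_\sigma(s)$ is a fraction with denominator at most $D^{|S|}$. Two distinct such fractions differ by at least $D^{-2|S|}$. ∎

### A.2 Proof of Remark 4.3

**BVI run to its limit.** Let $u=\lim_iU_i$. By continuity $Fu=u$, so the term $2^{-k}$ disappears from (1), and Theorem 3.1 holds with $\beta_k=6H|S|x_k$. Multiply the right side of (5) by $4|S|^24^{k|S|}$. Once $2^{-k}\le p_{\min}$, this factor is at least $4H^2$, and hence $\beta_k\le\varepsilon_k/2$. If also $2^{-k}\le\varepsilon_{\mathsf{diff}}$, then $\beta_k<\varepsilon_{\mathsf{diff}}$.

**BVI with $2^k|S|$ updates.** Take states $s_0,y_1,\dots,y_\ell$, a target $g$ and a sink $z$, so that $|S|=\ell+3$. The transitions are as follows.

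- At $s_0$, action $a$ moves to $g$ or $z$ with probability $1/2$ each.
- At $s_0$, action $b$ moves to $y_1$.
- The only action at $y_i$ moves to $y_{i+1}$ or $y_1$ with probability $1/2$ each, where $y_{\ell+1}=z$.

Action $a$ has value $1/2$ and action $b$ has value $0$, so $p_{\min}=\varepsilon_{\mathsf{diff}}=1/2$. The only MEC is the loop at $z$.

Suppose that $\hat P=P$. Then $1-U_i(y_1)$ is at most the probability of reaching $z$ from $y_1$ within $i$ steps. That event requires $\ell$ consecutive advances, so its probability is at most $i2^{-\ell}$. For $k<|S|-\log_2|S|-4$, it follows that
$$Q_u(s_0,b)\ge1-2^k|S|\,2^{-\ell}>\tfrac12=Q_u(s_0,a),$$
and $\pi_k$ plays the suboptimal action $b$.

The strict inequality persists for small $\eta$. By Step 3, for each such $k$ and all sufficiently large $N_k$, stage $k$ is therefore suboptimal with probability at least $1-\delta_k$. On this family, Theorem 4.2 gives $K_{\mathsf{opt}}\le|S|+\log_2|S|+3$, which is tight up to an additive $O(\log|S|)$. ∎

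## Appendix B Implementation Choices

**Splitting $\delta_k$.** PSBC divide $\delta_k$ into three shares without fixing their sizes, and we took thirds. Other fixed proportions change $\lambda_k$ by an additive constant.

**In-place updates.** Suppose that an update sweeps through the blocks one at a time. A sweep is still monotone and nonexpansive, so Step 1 gives $\|U_{T-1}-U_T\|_\infty\le2^{-k}$. In the last sweep, each block is updated from some vector $w$ with $U_T\le w\le U_{T-1}$. Take $u=U_T$. Then $Q_u(s,a)\le Q_w(s,a)\le u(s)$ for every exit, and $Q_u(s,a)\ge u(s)-2^{-k}$ for every best exit. So (3) holds and the proof is unchanged.

**Testing MECs before collapsing.** The implementation of PSBC collapses a MEC only when each of its pairs has been sampled more than $\ln\delta_C/\ln(1-p_k)$ times. With equal shares, their parameter $\delta_C$ equals $\delta_P$, so this number is at most $2^k\lambda_k$. On the event of Step 3, every pair has at least $qn_k/2$ samples. Theorem 3.1 therefore holds for this variant whenever $qn_k>2^{k+1}\lambda_k$. Schedule (5) ensures this once $2^{-k}\le p_{\min}$, so Theorems 3.2, 3.3 and 4.2 hold for this variant under (5).
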